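# A Short Proof of the Sample Complexity Bounds for Sparse Distribution Estimation Under Communication and Privacy Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn, Chen, and Özgür bounded the number of samples needed to learn an $s$-sparse distribution on $d$ symbols from $b$-bit, $\varepsilon$-locally private messages. We give a short, self-contained proof of their theorem. For the upper bound, we replace their two-stage decoder by one projection onto the probability simplex. A two-line comparison with soft thresholding reduces the analysis to the variance and moment generating function of a binomial variable. For the lower bound, a single product prior handles sparse and dense problems together. This argument applies to every $\varepsilon>0$, so it also extends the lower bound beyond the high-privacy regime.**

## I. Introduction

A server that learns a distribution from many clients often sees only a few bits of each sample, randomized to protect the client. Both restrictions increase the number of clients required. When the distribution lives on $s$ of the $d$ possible symbols, this number depends only logarithmically on $d$. The main result of Ahn, Chen, and Özgür [3, Theorem 2] establishes this for all communication budgets and privacy levels, together with a lower bound in the high-privacy regime.

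Their scheme spends half of its samples searching for the support, and that search is the most involved part of the proof. We show that it can be omitted. Requiring the estimate to be a probability vector already subtracts a common threshold from all coordinates, and this threshold is within a factor of two of the best one in $\ell_1$ error. We also prove the lower bound directly. Both proofs use only textbook inequalities.

### A. Notation and Setup

Let $\Delta_d$ be the set of distributions on $[d]$, and let $\Delta_{d,s}$ consist of those with at most $s$ nonzero entries, where $1\le s\le d$. Client $i\in[n]$ holds an independent sample $X_i\sim p$ and sends $Y_i\sim Q_i(\cdot\,|\,X_i)$. The channels may depend on shared randomness $U$ that is independent of the samples. Given $U$, they act independently, and each satisfies:

1) **$\varepsilon$-local differential privacy (LDP):** $Q_i(y|x)\le e^\varepsilon Q_i(y|x')$ for all $x,x',y$, where $\varepsilon>0$.
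2) **$b$-bit communication:** $Q_i$ has at most $2^b$ outputs, where $b\ge1$ is an integer.

The server computes $\hat p\in\mathbb R^d$ from $(U,Y^n)$; any randomness it uses is included in $U$. Its loss is $\ell_{\rm TV}(\hat p,p)\triangleq\frac12\|\hat p-p\|_1$. For $\alpha\in(0,1)$, the sample complexity $n^*$ is the least $n$ for which some scheme satisfies
$$\Pr\big(\ell_{\rm TV}(\hat p,p)\le\alpha\big)\ge0.9\qquad\forall p\in\Delta_{d,s}.$$

Logarithms are natural, $x_+\triangleq\max\{x,0\}$, $\mathbf e_j$ is the $j$th standard basis vector, and $Qp$ is the output distribution of channel $Q$ on input distribution $p$. We write
$$L\triangleq\max\{\log(d/s),1\},\qquad \Lambda\triangleq\min\{e^\varepsilon,(e^\varepsilon-1)^2,2^b,s\},\qquad \kappa\triangleq\frac{(e^\varepsilon-1)^2}{e^\varepsilon}.$$

### B. Related Works

Acharya, Kairouz, Liu, and Sun [2] treated the two constraints separately. Under LDP they project onto $\Delta_{d,s}$ and use a covering argument. Under communication constraints they use the two-stage argument later adapted in [3]: split the sample, select the $2s$ largest counts, condition on there being few large counts off the support, treat three ranges of probabilities separately, and estimate again on the selected set. Xiong et al. [15] obtain the joint upper bound for $\varepsilon\le\log s$ from restricted isometry properties and hierarchical sparse recovery. Our upper bound needs none of these steps.

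The components of our scheme are known. The encoder, hashing followed by randomized response [14], is the *Privatized Random Hashing* (PRH) of [3]; see also [10], [12]. Simplex projection is used in [10], [13], and the ability of simplex constraints to adapt to sparsity is studied in [11]. Our analysis of soft thresholding follows the classical pattern of [6]. The step that joins these components is the comparison in Lemma 2. For Hadamard response, [2] asks whether projecting onto $\Delta_d$ must cost $\log d$ in place of $\log(d/s)$. For PRH we show that it does not.

The lower bound in [3] is quoted from [2], which assumes $s\le d/100$ and otherwise appeals to non-sparse results. We keep the outline of the privacy argument in [2]: one heavy symbol, a $\chi^2$ bound [1] obtained by subtracting $\min_xQ(y|x)$, and a distance-based Fano argument [7]. We use the standard device of placing one spike in each of several independent blocks [9], and choose the parameters to cover all $2\le s\le d$. This removes the covariance calculation, the binomial-coefficient estimates, and the appeal to non-sparse results. The exponential moment in Lemma 4 is the one from gambler's ruin, which also underlies random-walk bounds for intersecting families [8]. Lower bounds with the factor $e^\varepsilon$ are known for non-sparse estimation [4], [16] and for $\ell_\infty$ loss [5].

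### C. Overview of Results

The following two theorems are proved in Sections II and III.

**Theorem 1** (Upper bound)**.** *For all $1\le s\le d$, $b\ge1$, $\varepsilon>0$, and $\alpha\in(0,1)$,*
$$n^*\le\left\lceil10^6\,\frac{s^2L}{\alpha^2\Lambda}\right\rceil .$$

**Theorem 2** (Lower bound)**.** *For all $2\le s\le d$, $b\ge1$, $\varepsilon>0$, and $\alpha\in(0,1/2)$,*
$$n^*\ge\frac{1-2\alpha}{3000}\cdot\frac{s^2L}{\alpha^2\kappa}.$$

When $\varepsilon=O(1)$, we have $\kappa=O(\varepsilon^2)$, and the first term in the maximum below dominates the other two up to a constant. No separate communication lower bound is therefore needed to recover the result of [3].

**Corollary 1** ([3, Theorem 2])**.** *In all regimes, $n^*=O\big(s^2L/(\alpha^2\Lambda)\big)$. For $\varepsilon=O(1)$, $s\ge2$, and $\alpha$ at most any fixed constant below $1/2$,*
$$n^*=\Omega\left(\max\left\{\frac{s^2L}{\alpha^2\varepsilon^2},\ \frac{s^2L}{\alpha2^b},\ \frac{s^2}{\alpha^2\min\{2^b,s\}}\right\}\right).$$

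The statement in [3] leaves conditions on $s$ and $\alpha$ implicit; the construction in [2] on which it rests requires $\alpha\le1/8$. The lower bound cannot include $s=1$, because accuracy $1/3$ then identifies $p$ exactly and $n^*$ stays bounded as $\alpha\to0$. Nor can it include $\alpha\ge1/2$, because for $s=d=2$ the estimate $(\frac12,\frac12)$ then succeeds without any data.

Since $\kappa\le\min\{e^\varepsilon,(e^\varepsilon-1)^2\}$, the two theorems also give $n^*=\Theta\big(s^2L/(\alpha^2\kappa)\big)$ whenever $e^\varepsilon=O(\min\{2^b,s\})$, for the same range of $s$ and $\alpha$. Extending the lower bound past $\varepsilon=O(1)$ was left open in [3].

## II. Privatized Random Hashing with Simplex Projection

### A. Algorithm Description

Let $M\triangleq\min\{e^\varepsilon,2^b,s\}$. Fix an integer $K$ with $2\le K\le2^b$ and $M/2\le K\le2M$, for example $K=\min\{\lceil e^\varepsilon\rceil,2^b,2s\}$. Set
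$$\rho\triangleq\frac{e^\varepsilon-1}{e^\varepsilon+K-1},\qquad\gamma\triangleq\Big(1-\frac1K\Big)\rho .$$

The shared randomness consists of independent, uniformly random functions $h_i:[d]\to[K]$. With probability $\rho$, client $i$ sends $h_i(X_i)$; otherwise it sends a uniform element of $[K]$. The message fits in $b$ bits, and it is $\varepsilon$-LDP because every likelihood ratio is at most $1+K\rho/(1-\rho)=e^\varepsilon$.

The server counts $N(j)\triangleq|\{i:Y_i=h_i(j)\}|$ and computes
$$z_j\triangleq\frac1\gamma\Big(\frac{N(j)}n-\frac1K\Big),\qquad\hat p_j\triangleq(z_j-\tau)_+,$$
where $\tau\in\mathbb R$ is chosen so that $\sum_j\hat p_j=1$. Such a $\tau$ exists by continuity. The vector $\hat p$ is the Euclidean projection of $z$ onto $\Delta_d$, although we use only the displayed formula.

**Lemma 1** (cf. [3], [12])**.** *$N(j)\sim\mathsf{Binomial}(n,1/K+\gamma p_j)$. Consequently, with $\sigma^2\triangleq1/(nK\gamma^2)$,*
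$$\mathbb E[z_j]=p_j,\qquad\operatorname{Var}(z_j)\le\sigma^2(1+Kp_j),\qquad\sigma^2\le\frac{288}{n\Lambda}.$$

*Proof.* With probability $\rho p_j$, client $i$ holds $j$ and chooses to send its hash, so $Y_i=h_i(j)$. In every other case a match has conditional probability $1/K$. This gives the distribution of $N(j)$, and hence the mean and variance bounds.

Next, $2\le K\le2e^\varepsilon$ gives $\gamma\ge(1-e^{-\varepsilon})/6\ge\min\{1,e^\varepsilon-1\}/12$. Since $K\ge M/2$ and $M\ge1$, it follows that $K\gamma^2\ge\Lambda/288$. □

The next lemma lets us analyze any threshold we like in place of the data-dependent $\tau$.

**Lemma 2.** *For every $p\in\Delta_d$ and $t\in\mathbb R$,*
$$\ell_{\rm TV}(\hat p,p)\le\sum_{j\in[d]}\big|(z_j-t)_+-p_j\big| .$$

*Proof.* Let $v_j=(z_j-t)_+$. Since $\hat p$ and $p$ both sum to one,
$$\ell_{\rm TV}(\hat p,p)=\sum_j(\hat p_j-p_j)_+=\sum_j(p_j-\hat p_j)_+ .$$
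If $\tau\ge t$, then $\hat p\le v$ coordinatewise and the first sum is at most $\|v-p\|_1$. Otherwise $\hat p\ge v$, and the second sum is at most $\|v-p\|_1$. □

### B. Proof of Theorem 1

Let $n\ge10^6s^2L/(\alpha^2\Lambda)$. Since $\Lambda\le s$ and $K\le2s$, we have $n\ge KL$. Let $\mathcal S$ be the support of $p$, and apply Lemma 2 with $t=2\lambda\sigma$, where $\lambda\triangleq\sqrt L\ge1$.

For $j\in\mathcal S$, the summand is at most $t+|z_j-p_j|$. By Cauchy–Schwarz and Lemma 1, the expected total of these summands is at most
$$st+\sigma\sqrt{s(s+K)}\le4\lambda s\sigma.\tag{1}$$

For $j\notin\mathcal S$, we have $N(j)\sim\mathsf{Binomial}(n,1/K)$. With $\theta\triangleq\lambda\sqrt{K/n}\le1$,
$$\mathbb E\big[e^{\lambda z_j/\sigma}\big]=\mathbb E\big[e^{\theta(N(j)-n/K)}\big]\le e^{(n/K)(e^\theta-1-\theta)}\le e^{n\theta^2/K}=e^{\lambda^2}.$$
Using $x_+\le e^{\lambda x}$, we obtain
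$$\mathbb E\big[(z_j-t)_+\big]\le\sigma\,\mathbb E\big[e^{\lambda(z_j/\sigma-2\lambda)}\big]\le\sigma e^{-L}\le\frac{s\sigma}d.\tag{2}$$

Adding (1) to at most $d$ terms of the form (2) gives
$$\mathbb E\big[\ell_{\rm TV}(\hat p,p)\big]\le5\lambda s\sigma\le85\,s\sqrt{\frac L{n\Lambda}}\le\frac\alpha{10}.$$
Markov's inequality completes the proof. □

**Remark 1** (Pairwise independence)**.** *Only the marginal distribution of each $N(j)$ was used. It therefore suffices for each $h_i$ to have uniform, pairwise independent values.*

## III. A Lower Bound at Every Privacy Level

### A. Construction

Let $m\triangleq\max\{1,\lfloor s/3\rfloor\}$, so that $s/5\le m\le s-1$. Choose $m$ disjoint blocks in $[d]$, each of size $B\triangleq\lfloor d/m\rfloor\ge2$. Draw $Z_a$ uniformly from block $a$, independently for $a\in[m]$. For $\delta\in(0,1]$, define
$$p_Z\triangleq(1-\delta)\mathbf e_1+\frac\delta m\sum_{a=1}^m\mathbf e_{Z_a}\in\Delta_{d,s},\qquad\bar p\triangleq\mathbb E[p_Z].\tag{3}$$
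Symbol $1$ is allowed to lie in a block. The first lemma below says that one message reveals little about $Z$. The second says that $Z$ is hard to approximate without data.

**Lemma 3.** *Every $\varepsilon$-LDP channel $Q$ satisfies $\mathbb E\big[\chi^2(Qp_Z\,\|\,Q\bar p)\big]\le\kappa\delta^2/m$.*

*Proof.* Discard outputs that never occur, and let $q(y)\triangleq\min_xQ(y|x)>0$. By privacy, the nonnegative difference $Q(y|x)-q(y)$ is at most both $(e^\varepsilon-1)q(y)$ and $(1-e^{-\varepsilon})Q(y|x)$. Multiplying these bounds gives
$$\operatorname{Var}\big(Q(y|Z_a)\big)\le\mathbb E\big[(Q(y|Z_a)-q(y))^2\big]\le\kappa\,q(y)\,\mathbb E[Q(y|Z_a)].$$
Since the $Z_a$ are independent and $Q\bar p(y)\ge q(y)$,
$$\mathbb E\big[\chi^2(Qp_Z\,\|\,Q\bar p)\big]=\frac{\delta^2}{m^2}\sum_{a=1}^m\sum_y\frac{\operatorname{Var}(Q(y|Z_a))}{Q\bar p(y)}\le\frac{\kappa\delta^2}m.\tag{4}$$
□

**Lemma 4.** *For every fixed $v\in\mathbb R^d$ and $\eta\in(0,1)$,*
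$$\Pr\Big(\big\|v-\textstyle\sum_a\mathbf e_{Z_a}\big\|_1\le(1-\eta)m\Big)\le\min\big\{B^{-1},\,(B-1)^{-\eta m}\big\}.$$

*Proof.* Shifting all the $Z_a$ cyclically within their blocks produces $B$ equally likely vectors at mutual distance $2m$. At most one is within distance $(1-\eta)m$ of $v$. This proves the first bound.

For the second, let $v^a$ agree with $v$ on block $a$ and vanish elsewhere. For $j$ in that block, put $g(j)\triangleq1-\|v^a-\mathbf e_j\|_1\le1$. We claim that
$$\mathbb E\big[(B-1)^{g(Z_a)}\big]\le1.\tag{5}$$
This is clear if $g\le0$ on the block. Otherwise some $g(j)>0$, and the triangle inequality gives $g(j')\le-g(j)$ for all other $j'$ in the block. With $x=(B-1)^{g(j)}\in[1,B-1]$, the expectation is at most $\frac1B\big(x+\frac{B-1}x\big)\le1$, proving (5).

The event in the lemma implies $\sum_ag(Z_a)\ge\eta m$. Multiply (5) over the independent blocks and apply Markov's inequality. □

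### B. Proof of Theorem 2

Take $\eta=\frac12-\alpha$ and $\delta=2\alpha/(1-\eta)\le\min\{1,4\alpha\}$. Fix a scheme that achieves accuracy $\alpha$ with $n$ clients. Let $P$ be the law of $(Z,U,Y^n)$ when the samples come from $p_Z$, and let $R$ be its law when they come from $\bar p$, independently of $Z$. Given $(Z,U)$, the messages are independent under both laws. Kullback–Leibler divergence is additive and is bounded by $\chi^2$, so Lemma 3 gives
$$D(P\|R)\le n\kappa\delta^2/m.\tag{6}$$

The success event $E\triangleq\{\|\hat p-p_Z\|_1\le2\alpha\}$ has $P(E)\ge0.9$. It is the event of Lemma 4 with $v=\frac m\delta\big(\hat p-(1-\delta)\mathbf e_1\big)$, and under $R$ this vector is independent of $Z$. Hence $R(E)\le1/2$ and
$$R(E)\le\max\{2,d/s\}^{-\eta m}\le2^{-\eta mL}.\tag{7}$$
Here we used $m=1$ and $B=d$ if $s=2$, and $B-1\ge\lfloor3d/s\rfloor-1\ge\max\{2,d/s\}$ if $s\ge3$.

Let $H$ denote binary entropy, so that $H(P(E))\le H(0.9)<\frac12\log2$. Data processing applied to the indicator of $E$ yields
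$$D(P\|R)\ge P(E)\log\frac1{R(E)}-H(P(E))\ge0.4\log\frac1{R(E)}.$$
Combining this with (6) and (7), and using $m\ge s/5$ and $\delta\le4\alpha$, we conclude that
$$n\ge0.4\log2\cdot\frac{\eta m^2L}{\kappa\delta^2}\ge\frac{1-2\alpha}{3000}\cdot\frac{s^2L}{\alpha^2\kappa}.$$
□

**Remark 2** (The non-sparse case)**.** The same lemmas recover the other theorem of [3], on optimal rates over $\Delta_d$. Take $s=d\ge2$. The hash size used there is an admissible $K$, and $z$ is their estimator. Lemma 1 gives $\mathbb E\|z-p\|_2^2\le3d\sigma^2=O(d/(n\Lambda))$, and Cauchy–Schwarz gives $\mathbb E\|z-p\|_1=O(d/\sqrt{n\Lambda})$.

For the converse, replace $\mathbf e_1$ in (3) and in the definition of $v$ by the uniform distribution on the union of the blocks. Then $\bar p$ is that uniform distribution, and
$$\frac1m\sum_a\operatorname{Var}\big(Q(y|Z_a)\big)\le Q\bar p(y)\max_xQ(y|x).$$
Since $\sum_y\max_xQ(y|x)\le\min\{2^b,d\}$, we may replace $\kappa$ in (4), and thus in Theorem 2, by $\min\{\kappa,2^b,d\}\le\Lambda$. If $n\Lambda\ge d^2$, the choice $\alpha=d/(100\sqrt{n\Lambda})$ gives $n^*>n$. Every scheme therefore has worst-case $\ell_1$ risk at least $\alpha/5$ and squared $\ell_2$ risk at least $\alpha^2/(25d)$, matching both upper bounds.

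## IV. Conclusion and Open Problems

The sparse upper bound of [3] follows from projecting the PRH estimate onto the simplex, with no support recovery or sample splitting. One product prior gives the lower bound and shows that this estimator is order-optimal whenever $e^\varepsilon=O(\min\{2^b,s\})$, for $s\ge2$ and $\alpha$ bounded away from $1/2$ from below.

Our arguments do not determine the sparse sample complexity when $e^\varepsilon$ is much larger than $\min\{2^b,s\}$. The scheme also retains shared randomness. Since Lemma 2 holds for any vector $z$, a private-coin encoder with comparable coordinatewise moment bounds would inherit the same guarantee.

## References

[1] J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints: Lower bounds from chi-square contraction. In *Conference on Learning Theory*, pages 3–17, 2019.

[2] J. Acharya, P. Kairouz, Y. Liu, and Z. Sun. Estimating sparse discrete distributions under privacy and communication constraints. In *Algorithmic Learning Theory*, pages 79–98, 2021.

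[3] S. Ahn, W.-N. Chen, and A. Özgür. Estimating sparse distributions under joint communication and privacy constraints. In *IEEE International Symposium on Information Theory*, 2022.

[4] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 1(3):645–659, 2020.

[5] C. L. Canonne and A. Gentle. Locally private histograms in all privacy regimes. In *Innovations in Theoretical Computer Science*, 2025.

[6] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99(2):277–303, 1994.

[7] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[8] P. Frankl. The shifting technique in extremal set theory. In *Surveys in Combinatorics*. Cambridge University Press, 1987.

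[9] I. M. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book manuscript.

[10] P. Kairouz, K. Bonawitz, and D. Ramage. Discrete distribution estimation under local privacy. In *International Conference on Machine Learning*, pages 2436–2444, 2016.

[11] P. Li, S. S. Rangapuram, and M. Slawski. Methods for sparse and low-rank recovery under simplex constraints. arXiv:1605.00507, 2016.

[12] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security Symposium*, 2017.

[13] T. Wang, M. Lopuhaä-Zwakenberg, Z. Li, B. Skoric, and N. Li. Locally differentially private frequency estimation with consistency. arXiv:1905.08320, 2019.

[14] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

[15] Z. Xiong, J. Sun, X. Mao, J. Wang, Y. Shan, and Z. Huang. Compressive sensing approaches for sparse distribution estimation under local privacy. In *ACM Web Conference*, 2022.

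[16] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64(8):5662–5676, 2018.
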